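# A One-Point Proof of the Convergence Rate of Expectation-Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar and Schmidt showed that when expectation-maximization (EM) has strongly-convex surrogates, the smallest squared step among its first $t$ iterations is $O(1/t)$, even for a non-convex objective. We prove their theorem, with the same constant and in the same generality, directly from the definitions. The proof picks one iteration that makes little progress and evaluates its surrogate at one extra point. It uses no auxiliary lemma, derivative, limit, or sum of step lengths. The per-iteration bound on which the original proof rests comes out as a special case.

## 1 Introduction

Expectation-maximization (EM) [2] fits models with latent variables by repeatedly minimizing an upper bound on the negative log-likelihood. Wu [3] gave conditions under which its limit points are stationary. Kumar and Schmidt [1, Theorem 2] obtained a non-asymptotic rate for the distance between consecutive iterates, valid for any method that minimizes strongly-convex surrogates.

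Their proof starts from the quadratic growth property, which they use without proof: if $y$ minimizes a $\rho$-strongly-convex function $g$ over a convex set, then every $x$ in that set satisfies

$$g(x)\ge g(y)+\frac{\rho}{2}\|x-y\|_2^2. \tag{1}$$

Following Mairal [4, Lemma 2.1], they turn (1) into a bound on the decrease of the objective at every iteration. Following Khan et al. [5], they then add these bounds and compare the smallest term with the average.

Later work treats more structured settings. Kunstner et al. [6] give a rate in Kullback-Leibler divergence for exponential families. For the difference-of-convex algorithm, which is another surrogate method, Abbaszadehpeivasti et al. [7] bound the steps using performance estimation and duality. Gratton and Toint [8] give a short analysis of that algorithm for smooth unconstrained problems, using the first-order optimality condition and again adding per-iteration bounds. For the general theorem, the simplest complete proof we know of is that of [1], supplemented by the standard derivation of (1) as a limit of chord inequalities (used, for example, in [9, Section 3.3]).

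Our contribution is a shorter route to the same theorem. We choose the iteration first, from the objective values alone, and then show that a long step at that iteration would overshoot the minimum of its surrogate. Section 2 gives the setting, Section 3 gives the proof, and Section 4 compares it with the earlier argument.

## 2 Surrogate optimization

Let $\Lambda\subseteq\mathbb{R}^d$ be convex, and let $f:\Lambda\to\mathbb{R}$ have a finite infimum $f^*$. If $f$ has a minimizer $\lambda^*$, as in [1], then $f^*=f(\lambda^*)$. For $\rho>0$, a function $g:\Lambda\to\mathbb{R}$ is *$\rho$-strongly-convex* if

$$g(sy+(1-s)x)\le s\,g(y)+(1-s)\,g(x)-s(1-s)\frac{\rho}{2}\|x-y\|_2^2 \tag{2}$$

for all $x,y\in\Lambda$ and $s\in(0,1)$. This is the usual definition for functions that need not be differentiable. Expanding the squares shows that it says exactly that $g-\frac{\rho}{2}\|\cdot\|_2^2$ is convex.

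We use Kumar and Schmidt's notion of surrogate, within Mairal's scheme [4].

**Definition** (Surrogate functions)**.** A function $g:\Lambda\to\mathbb{R}$ is a surrogate of $f$ near $x\in\Lambda$ when two conditions hold:

- **Majorization**: $f(y)\le g(y)$ at every minimizer $y$ of $g$ over $\Lambda$;
- **Agreement**: $g(x)=f(x)$.

The $\rho$-strongly-convex surrogates of $f$ near $x$ form the set $S_\rho(f,x)$.

**Algorithm 1** Surrogate minimization

> Start from $\lambda^0\in\Lambda$.
> **for** $k=1,\dots,t$: choose a surrogate $g_k$ of $f$ near $\lambda^{k-1}$, and let $\lambda^k$ minimize $g_k$ over $\Lambda$.
> Return $\lambda^t$.

### 2.1 EM as a surrogate method

For data $X$ and latent variables $z$, the objective is $f(\lambda)=-\log\sum_z P(X,z|\lambda)$. The E-step computes $q_k(z)=P(z|X,\lambda^{k-1})$, and the M-step minimizes

$$g_k(\lambda)=-\sum_{z:\,q_k(z)>0}q_k(z)\log\frac{P(X,z|\lambda)}{q_k(z)}.$$

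Jensen's inequality gives $g_k\ge f$. At $\lambda=\lambda^{k-1}$ every ratio in the sum equals $P(X|\lambda^{k-1})$, so $g_k(\lambda^{k-1})=f(\lambda^{k-1})$. Hence EM is an instance of Algorithm 1, and it remains one when the same regularizer is added to $f$ and $g_k$.

As in [1], we assume that these functions are finite on $\Lambda$ and that the surrogates are $\rho$-strongly-convex. The latter holds, for example, when $-\log P(X,z|\lambda)$ is convex in $\lambda$ and the regularizer is $\rho$-strongly-convex.

## 3 Results

The idea is that some iteration makes no more than average progress. If its step were long, moving slightly back along that step would lower the surrogate below its minimum. Both ingredients are familiar: the first is the pigeonhole argument common in complexity proofs for descent methods, and the second is a contrapositive form of the chord argument for (1). Theorem 1 below contains the main theorem of [1], and Theorem 2 recovers their per-iteration bound from it.

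**Theorem 1** (Convergence rate)**.** *Suppose that Algorithm 1 uses $g_k\in S_\rho(f,\lambda^{k-1})$ for $k=1,\dots,t$. Then*

$$\min_{1\le k\le t}\|\lambda^k-\lambda^{k-1}\|_2^2\;\le\;\frac{2\,(f(\lambda^0)-f(\lambda^t))}{\rho t}\;\le\;\frac{2\,(f(\lambda^0)-f^*)}{\rho t}.$$

*Proof.* One of the $t$ iterations lowers $f$ by at most the average amount $\varepsilon=(f(\lambda^0)-f(\lambda^t))/t$. Say it moves from $x$ to $y$ using the surrogate $g$. By agreement and majorization,

$$g(x)=f(x)\le f(y)+\varepsilon\le g(y)+\varepsilon. \tag{3}$$

It suffices to show that $a=\frac{\rho}{2}\|x-y\|_2^2$ is at most $\varepsilon$. If not, then $sa>\varepsilon$ for some $s\in(0,1)$, and substituting (3) into the definition (2) gives

$$g(sy+(1-s)x)\;\le\;g(y)+(1-s)(\varepsilon-sa)\;<\;g(y).$$

This is impossible, because $y$ minimizes $g$ over the convex set $\Lambda$. □

**Theorem 2** (Progress per iteration)**.** *Under the same hypotheses, every $k\in\{1,\dots,t\}$ satisfies*

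$$\frac{\rho}{2}\|\lambda^k-\lambda^{k-1}\|_2^2\le f(\lambda^{k-1})-f(\lambda^k).$$

*Proof.* Apply the first inequality of Theorem 1 to the run of length one that starts at $\lambda^{k-1}$. □

Averaging Theorem 2 over $k$ shows that the rate also holds for the mean squared step, as remarked in [1]. Neither proof needs $f$ to be continuous or to attain its infimum, and $\Lambda$ need not be closed.

## 4 Discussion

The earlier proof was already short, so we state exactly what is saved. Written out from the definitions, it has four stages:

1. Apply (2) at the minimizer for every $s$, divide by $1-s$, and let $s\to1$ to obtain (1).
2. Convert (1) into a decrease bound for $f$ at every iteration.
3. Add the $t$ bounds and telescope.
4. Bound the sum of squared steps below by $t$ times its smallest term.

In our proof, one pigeonhole choice replaces stages 3 and 4. Stage 2 shrinks to line (3), at a single iteration, and one test point replaces the division and limit in stage 1. The proof also uses less of the hypothesis. The surrogate conditions, strong convexity and minimality are each invoked once, at the chosen iteration. The other $t-1$ moves could be arbitrary moves in $\Lambda$, even ones that increase $f$.

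The gain is economy, and we claim no new fact about convex functions. Some argument as strong as (1) has to remain in any proof, because the theorem with $t=1$ and $f=g_1$ is precisely (1). Here that work is done in the last display of the proof of Theorem 1.

Looking at only one iteration loses nothing in the worst case. Take $\Lambda=\mathbb{R}$, $\lambda^0=0$, and

$$g_k(\lambda)=\frac{\rho}{2}\left((\lambda-k)^2-k\right),\qquad f=\min_{1\le k\le t}g_k.$$

For an integer $i$ we have $(k-i)^2\ge k-i$, with equality when $k\in\{i,i+1\}$. Therefore $f(i)=-\rho i/2$ for $i=0,\dots,t$, and $g_k\in S_\rho(f,k-1)$. The iterates are $\lambda^k=k$ and the infimum is $f^*=-\rho t/2$, so all three quantities in Theorem 1 equal $1$. Thus the constant cannot be improved for any $t$ within the surrogate framework, and a better bound for EM would have to use more of the statistical model.
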